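# The Price of Sinking of Weighted Congestion Games with Polynomial Latencies of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider weighted congestion games whose latencies are polynomials of degree at most $d$ with non-negative coefficients, and measure an outcome by its total cost. The worst-case price of anarchy is $\left((1+o(1))\,d/\ln d\right)^{d+1}$, for pure Nash equilibria and coarse correlated equilibria alike. We show that, for large $d$, this guarantee does not extend to sink equilibria, the long-run outcomes of best responses played by uniformly random players. As $d\to\infty$, the worst-case price of sinking is
$$\left((1+o(1))\,\frac{d}{\ln\log^* d}\right)^{d+1},$$
where $\log^*$ is the iterated logarithm. When they introduced the notion in 2005, Goemans, Mirrokni and Vetta proved an upper bound of $O(2^{2d}d^{2d+3})$.

Our upper bound follows from an extension of the primal-dual method to dynamics. The matching lower bound uses general strategy sets, rather than paths in a network, and holds for every sink equilibrium of the constructed games.

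## 1 Introduction

A weighted congestion game need not have a pure Nash equilibrium. A bound on its price of anarchy is therefore most useful when it also covers outcomes that always exist. Roughgarden's smoothness framework [14] gives such bounds for mixed, correlated and coarse correlated equilibria. Bhawalkar, Gairing and Roughgarden [3] proved that, in weighted congestion games, the worst case over all these notions is already attained by pure equilibria. Bilò [5] used his primal-dual method [4] to extend this coincidence to approximate equilibria, other social functions and players who care about each other's costs.

There is another standard answer to the lack of pure equilibria. The players keep using pure strategies, and at each step a random player switches to a best response. The process eventually enters a closed set of profiles and stays there. Goemans, Mirrokni and Vetta [11] called such a set a *sink equilibrium*, and called the worst ratio between its long-run cost and the optimum the *price of sinking*.

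The stationary distribution of a sink need not be a coarse correlated equilibrium, so the extension theorems do not apply to it. We ask whether their conclusion still holds and, if not, what replaces it.

### 1.1 Our Contribution and Significance

We answer both questions for the total cost and polynomial latencies with non-negative coefficients, as the degree $d$ grows (Theorem 1):

> *the worst-case price of sinking of weighted congestion games of degree $d$ is $\left((1+o(1))\,d/\ln\log^* d\right)^{d+1}$.*

Four aspects of this result are worth noting.

1. The price of sinking exceeds the coarse correlated price of anarchy by a factor $(\ln d)^{(1-o(1))d}$. For large $d$, myopic best responses can thus do much worse in the long run than any no-regret dynamics.
2. The upper bound lowers the $d^{(2+o(1))d}$ bound of [11] to $d^{(1+o(1))d}$. It applies to time averages from any initial profile, up to a vanishing additive term. For every $d\ge1$ it is at most $(3d+3)^{d+1}$.
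3. The lower bound holds for all sinks of the constructed game and all tie-breaking rules. It applies even when play starts at a social optimum.
4. The primal-dual method still finds the right base of the exponential, once a potential function is added to its dual variables.

The lower bound needs $d$ sufficiently large, general strategy sets, and a number of players that depends on $d$. We make no claim of a separation for small degrees.

The iterated logarithm arises as follows. A player checks her cost only when she is selected. A heavy player can therefore enter an empty resource cheaply and be joined by lighter and lighter players, each of whom pays little on entry. Reaching a given congestion at nearly the lowest possible entry cost takes about $\log^* d$ layers. The pile collapses as soon as one layer leaves, and this limits how expensive it can be on average.

### 1.2 Related Work

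Following Awerbuch, Azar and Epstein [2], Aland et al. [1] showed that the price of anarchy of weighted games of degree $d$ is $\Phi_d^{d+1}$, where $\Phi_d$ is the positive root of $x^{d+1}=(x+1)^d$. One has $\Phi_d\sim d/\ln d$ [7]. For $d=1$ there is a potential function [9], so sinks consist of pure equilibria.

The closest work is [11], whose bound $O(2^{2d}d^{2d+3})$ also rests on a drift argument for the random walk. We know of no earlier lower bound for this class above the price of anarchy. Fanelli and Moscardelli [8] study how quickly fair best-response sequences reach a constant approximation when $d$ is fixed. Konda, Chandan and Marden [13] show that smoothness alone gives no guarantee for sinks, and obtain guarantees under additional assumptions.

We borrow several tools:

- Potentials defined by ordering the users of a resource come from work on approximate pure equilibria, notably by Hansknecht, Klimm and Skopalik [12].
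- The last inequality in Step 2 is of the kind used to bound the price of anarchy of approximate equilibria [10]. Together with known approximate potentials, it already gives an upper bound of $(O(d))^{d+1}$.
- Our rotor adapts the games without equilibria of [6, 12], in which a heavy and a light player meet on resources of different degrees.
- Steering a player through auxiliary resources is familiar from Skopalik and Vöcking [15], and layers of geometrically decreasing cost from [1, 2].

The new ingredients are the $\log^*$ inequality of Lemma 2 and the constructions of Steps 4 and 5.

### 1.3 Paper Organization

Section 2 fixes the model. Section 3 states and proves the main theorem, and Section 4 lists open problems.

## 2 Definitions, Notation and Preliminaries

A *weighted congestion game* has players $[n]$ with weights $w_i>0$, a finite set $E$ of resources with latency functions $\ell_e$, and a set of strategies $\Sigma_i\subseteq 2^E\setminus\{\emptyset\}$ for each player. For $P\subseteq[n]$, let $w(P)=\sum_{i\in P}w_i$. In a profile $\sigma$, let $P_e(\sigma)$ be the set of users of $e$ and $n_e(\sigma)=w(P_e(\sigma))$ its *congestion*. The individual and social costs are
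$$c_i(\sigma)=w_i\sum_{e\in\sigma_i}\ell_e(n_e(\sigma)),\qquad {\sf SUM}(\sigma)=\sum_i c_i(\sigma)=\sum_e n_e(\sigma)\,\ell_e(n_e(\sigma)).$$
We write ${\sf OPT}$ for the minimum of ${\sf SUM}$ and assume that it is positive. The class $\mathcal C_d$ consists of the games whose latencies are polynomials of degree at most $d$ with non-negative coefficients.

**Definition 1.** In the *best-response walk* $\sigma^0,\sigma^1,\dots$, at each step a player is chosen uniformly at random from $[n]$ and adopts a best response, which may be her current strategy. Ties are broken by a fixed, possibly randomized, rule that depends on the player and the current profile.

**Definition 2.** A *sink equilibrium* is a closed communicating class of this Markov chain. Its *value* is the expectation of ${\sf SUM}$ under its stationary distribution. The *worst-case price of sinking* ${\sf PoSink}(d)$ is the supremum of value$/{\sf OPT}$ over all games in $\mathcal C_d$, tie-breaking rules and sink equilibria.

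Let ${\rm tow}(0)=1$ and ${\rm tow}(j+1)=2^{{\rm tow}(j)}$. Then $\log^*x$ is the least $j$ with ${\rm tow}(j)\ge x$. We write
$$\lambda=\log^* d.$$
Asymptotic notation refers to $d\to\infty$ and hides only absolute constants.

The *$(\nu,\kappa)$-copy* of a game multiplies all weights by $\nu$ and replaces each latency $\ell(x)$ with $(\kappa/\nu)\,\ell(x/\nu)$. This multiplies all costs by $\kappa$ and preserves membership in $\mathcal C_d$. A *private resource of cost $\theta$* is available to a single player and costs her $\theta$.

## 3 The Main Result

**Theorem 1.**

*(a) There are numbers $z_d\le 3(d+1)$, for $d\geq 1$, with $z_d\le(1+o(1))\,d/\ln\log^*d$ and the following property. For every game in $\mathcal C_d$, tie-breaking rule, initial profile $\sigma^0$ and $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,[{\sf SUM}(\sigma^t)]\le z_d^{\,d+1}\,{\sf OPT}+\frac{2n(d+1)}{T}\,{\sf SUM}(\sigma^0).$$

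*(b) For every sufficiently large $d$ there is a game in $\mathcal C_d$ in which, under every tie-breaking rule, every sink equilibrium has value at least $\left((1-o(1))\,d/\ln\log^*d\right)^{d+1}{\sf OPT}$.*

*Consequently, ${\sf PoSink}(d)=\left((1+o(1))\,d/\ln\log^*d\right)^{d+1}$.*

**Proof.** The last statement follows from (b) and from (a), by starting the walk inside a sink and letting $T\to\infty$. Steps 1 and 2 prove (a), and Steps 3 to 5 prove (b).

### Step 1) Dual certificates for the best-response walk

**Lemma 1.** *Let $y,\gamma\ge0$. Suppose that each resource $e$ has a function $\psi_e:2^{[n]}\to\mathbb R_{\ge0}$ such that, for all $P,Q\subseteq[n]$,*
$$\psi_e(P)-\psi_e(P\setminus\{i\})\le y\,w_i\,\ell_e(w(P))\qquad\text{for all } i\in P,\tag{1}$$
$$\sum_{i\in P}\big(\psi_e(P)-\psi_e(P\setminus\{i\})\big)-y\sum_{i\in Q}w_i\,\ell_e(w(P\cup\{i\}))+\gamma\,w(Q)\,\ell_e(w(Q))\ \ge\ w(P)\,\ell_e(w(P)).\tag{2}$$
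*Put $\Psi(\sigma)=\sum_e\psi_e(P_e(\sigma))$. Then*
$$\frac1T\sum_{t<T}\mathbb E[{\sf SUM}(\sigma^t)]\le\gamma\,{\sf OPT}+\frac{n\,\Psi(\sigma^0)}{T}.$$

**Proof.** Let $o$ be a social optimum. Suppose that player $i$ is chosen in $\sigma$ and adopts $x$. View the move as first removing her from all her resources and then inserting her into those of $x$.

By (1), the insertion raises $\Psi$ by at most $y\,c_i(\sigma_{-i},x)\le y\,c_i(\sigma_{-i},o_i)$. Writing $P_e=P_e(\sigma)$, the total change of $\Psi$ is therefore at most
$$-\sum_{e\in\sigma_i}\big(\psi_e(P_e)-\psi_e(P_e\setminus\{i\})\big)+y\sum_{e\in o_i}w_i\,\ell_e(w(P_e\cup\{i\})).$$
Sum over $i$ and apply (2) with $P=P_e$ and $Q=P_e(o)$. This gives
$$n\,\mathbb E[\Psi(\sigma^{t+1})-\Psi(\sigma^t)\mid\sigma^t]\le\gamma\,{\sf OPT}-{\sf SUM}(\sigma^t).$$
Take expectations, sum over $t<T$, and use $\Psi\ge0$. ∎

If every difference in (2) is replaced by its upper bound from (1), one recovers the dual constraint of [5] for selfish players, total cost and equal multipliers. A certificate for sinks must in addition realize these terms as marginals of a single function.

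### Step 2) The potential and the upper bound

For an integer $k\ge0$ and a set $P$ of players, define
$$\phi_k(P)=\min\sum_{j}w_j\,(w_1+\dots+w_j)^k,$$
where the minimum is over all orderings $1,\dots,|P|$ of $P$, and $\phi_k(\emptyset)=0$. Placing $i$ last shows that
$$\phi_k(P)-\phi_k(P\setminus\{i\})\le w_i\,w(P)^k.\tag{3}$$
Let $\partial_k(P)=\sum_{i\in P}\big(\phi_k(P)-\phi_k(P\setminus\{i\})\big)$.

**Lemma 2.** *For every $k\geq0$, $\ \partial_k(P)\ge w(P)^{k+1}/(k+1)$. For $k\ge2$, also*
$$\partial_k(P)\ge\frac{\log^*k}{30\,k}\,w(P)^{k+1}.$$

**Proof.** By homogeneity assume $w(P)=1$. Number the players in an optimal order and put $L_l=w_1+\dots+w_l$. Deleting $j$ from this order gives an ordering of $P\setminus\{j\}$. Hence
$$\partial_k(P)\ \ge\ \sum_j\Big[w_jL_j^k+\sum_{l>j}w_l\big(L_l^k-(L_l-w_j)^k\big)\Big]=\sum_l w_lL_l^k\,b_l,\tag{4}$$
where
$$b_l=1+\sum_{j<l}\Big(1-(1-w_j/L_l)^k\Big)\ge1.$$
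The first claim follows from $\sum_l w_lL_l^k\ge\int_0^1x^k\,dx$.

Now let $k\ge2$ and $X=k\,\partial_k(P)$, so that $X\ge2/3$. Call $s_j=kw_j$ the *size* of player $j$. Put
$$t_l=\sum_{j>l}s_j,\qquad \mu_j=\min\{1,s_j\},\qquad M=\sum_j\mu_j.$$
We use two estimates.

- Since $1-(1-w_j/L_l)^k\ge1-e^{-s_j}\ge\mu_j/2$, we have $b_l\ge\frac12\sum_{j\le l}\mu_j\ge (M-t_l)/2$.
- If $t_l\le k/2$, then $L_l^k=(1-t_l/k)^k\ge4^{-t_l}$.

The players with $t_l\le1$ have total size at least $1$. Keeping only their terms in (4) gives $X\ge(M-1)/8$, that is,
$$M\le B:=8X+1.$$
Keeping a single term gives
$$s_l\le X\,4^{t_l}\qquad\text{whenever }t_l\le k/2.\tag{5}$$

Call a player *big* if her size is at least $1$. There are at most $B$ big players, and the others have total size at most $B$. Let $x_j$ be $B$ plus the total size of the last $j$ big players in the order. The next big player from the end has $t_l\le x_j$. Since $x_j\ge B\ge\max\{6,X\}$, inequality (5) gives
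$$x_{j+1}\le x_j+x_j4^{x_j}\le2^{2^{x_j}}\qquad\text{as long as }x_j\le k/2.$$
Once all big players are counted, $x_j\ge k$. So there is a first index $j\le B$ with $x_j>k/2$, and it satisfies $\log^*x_j\le\log^*B+2j\le3B$. Therefore
$$\log^*k\le3B+1=24X+4\le30X.\qquad∎$$

Let $\rho$ be the least number such that $\partial_k(P)\ge w(P)^{k+1}/\rho$ for all $k\le d$ and all weighted sets $P$. Lemma 2 gives $\rho\le d+1$. Using its first bound for $k\le\sqrt d$ and its second for $k>\sqrt d$, it also gives $\rho=O(d/\lambda)$.

Choose $z>0$ with
$$2\rho\,(1+1/z)^d\le z.\tag{6}$$
By splitting resources, we may assume that each latency is a monomial $ax^k$ with $k\le d$. Set $\psi_e=2\rho a\,\phi_k$, $y=2\rho$ and $\gamma=z^{d+1}$. Then (1) follows from (3).

Writing $L=w(P)$ and $U=w(Q)$, condition (2) follows from
$$2\rho\,U(L+U)^k\le L^{k+1}+z^{d+1}U^{k+1}.$$
If $L\ge zU$, the left side is at most $2\rho z^{-1}(1+1/z)^dL^{k+1}\le L^{k+1}$. Otherwise it is at most $2\rho(1+z)^dU^{k+1}\le z^{d+1}U^{k+1}$. So Lemma 1 applies, and $\Psi\le2\rho\,{\sf SUM}\le2(d+1)\,{\sf SUM}$.

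It remains to choose $z$. The value $z=3(d+1)$ satisfies (6), because $2e^{1/3}<3$. For large $d$, so does $z=d/v$ with $v=\ln\lambda-2\ln\ln\lambda$, because $2\rho\,v\,e^v=O(d/\ln\lambda)$. This proves (a).

### Step 3) Rotors

From now on $d$ is sufficiently large and time is continuous. Each player has an independent Poisson clock of rate $1$, and best-responds whenever it *ticks*. This process has the same stationary distributions as the walk of Definition 1.

**Lemma 3.** *For every integer $H\ge2$ and all $w,\Delta>0$ there is a two-player game in $\mathcal C_d$, called a rotor, between a leader of weight $w$ and a follower. The strategies of each are positions in $\mathbb Z_H$, and:*

1. *if the leader is at $h$, the unique best response of the follower is $h$;*
2. *if the follower is at $g$, position $g+1$ is cheaper for the leader than any other by at least $\Delta$;*
3. *neither player ever pays more than $14\,\Delta\max\{1,\sqrt H/d\}$.*

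**Proof.** By scaling, assume $w=1$. The follower has weight $\omega=\min\{1/d,H^{-1/2}\}$. Put
$$a=\frac{2\Delta}{\omega d}=2\Delta\max\{1,\sqrt H/d\}.$$
For each $h$ there is a resource $A_h$ with latency $ax^d$ and a resource $B_h$ with latency $3ax$. The leader's position $h$ is $\{A_h,B_h\}$. The follower's position $g$ consists of all resources except $A_{g+1}$ and $B_g$.

The follower always pays the base amount $(H-1)a(\omega^{d+1}+3\omega^2)\le4a$. If $h\ne g+1$, he pays an extra $a\omega((1+\omega)^d-\omega^d)<3a\omega$. If $h\ne g$, he pays an extra $3a\omega$. This proves the first claim, and his cost is at most $5a$.

The leader pays $4a+3a\omega$ at $g+1$. Elsewhere she pays at least $a(1+\omega)^d+3a\ge4a+ad\omega$. The difference is at least $a\omega(d-3)\ge\Delta$. Her cost never exceeds $ea+3a(1+\omega)\le7a$. ∎

We will *extend* each position of a leader into one or two strategies, by adding resources that the follower cannot use. We always ensure that, in every profile, each position has an extension of additional cost less than $\Delta$. The best-response positions are then unchanged.

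In particular, the two positions depend only on their initial values and on the two clocks. After her first tick, the leader only moves in steps of $+1$. She takes such a step exactly when the follower has ticked since her previous tick.

### Step 4) An engine that creates high congestion on a small budget

**Lemma 4.** *There is a game $\Gamma\in\mathcal C_d$, called the engine, with at most $\lambda^4$ distinguished main resources, each of latency $(x/d)^d$. There are also budgets $\pi_i>0$ with $1\le\Pi:=\sum_i\pi_i=O(\ln^2\lambda)$, a time $\tau>0$ and a number $p=\Omega(1/(\lambda\ln\lambda))$ such that:*

- **(E1)** *best responses are unique in every profile;*
- **(E2)** *each player $i$ has a strategy that contains no main resource and costs her at most $\pi_i$ in every profile;*
- **(E3)** *from every initial profile, with probability at least $p$, some main resource has congestion at least $d$ at time $\tau$.*

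**Proof.** Put $s=\ln^2\lambda$, $K=2\lambda$ and $\delta=1/\lambda$.

**The weights.** Let $t_1=s$, and let $t_{k+1}=e^{t_k/4}$ as long as this number is at most $\sqrt d$. At the first index $k$ for which it is larger, set $m=k$ and $t_{m+1}=d$. For $1\le k\le m$, put
$$s_k=t_{k+1}-t_k,\qquad \eta_k=s_k(1-t_k/d)^d.$$
We claim that
$$m\le\lambda,\qquad t_k\ge ks,\qquad K^kt_k\le s_k\le e^{t_k/2}\qquad(1\le k\le m).\tag{7}$$

We have $t_1/8\ge2$, and $t_{k+1}/8\ge2^{t_k/8}$ for $k<m$. Hence ${\rm tow}(m)\le t_m/8<d$, which gives $m\le\lambda$. Also $t_{k+1}\ge2t_k$, which gives $t_k\ge ks$.

For $k<m$, we have $K^k\le e^{ks/8}\le e^{t_k/8}$ and $2t_k\le e^{t_k/8}$. So $(K^k+1)t_k\le t_{k+1}=e^{t_k/4}$, which gives both bounds on $s_k$. For $k=m$,
$$K^mt_m\le(2\lambda)^\lambda\sqrt d\le d-\sqrt d\le s_m\le d<e^{t_m/2}.$$
This proves (7).

It follows that $\eta_k\le s_ke^{-t_k}\le e^{-ks/2}$. Therefore
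$$\eta:=\sum_{k=1}^mK^k\eta_k\le2Ke^{-s/2},$$
which is eventually smaller than any fixed negative power of $\lambda$.

**A stack.** A stack has one main resource, one *relay* of weight $s$ and, for each $1\le k\le m$, $K^k$ *builders of type $k$* and weight $s_k$. Each of these players has an auxiliary resource, her *switch*. The only outside player who may use resources of the stack is a rotor leader of weight $s$, introduced below.

A builder of type $k$ has two strategies:

- *out* is a private resource of cost $\theta_k\in(3\eta_k,4\eta_k)$;
- *in* consists of the main resource and her switch.

Her switch has latency $(2\eta_k/s_k)(x/s_k)^{d_k}$, where $d_k=\lceil s_k/s\rceil\le d$. Alone on it, she pays $2\eta_k$. If the relay also uses it, she pays $2\eta_k(1+s/s_k)^{d_k}$, which lies in $[4\eta_k,15\eta_k]$. The relay is lighter, so she too pays at most $15\eta_k$ there. We choose $\theta_k$ different from the finitely many values that the cost of *in* can take.

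The relay also has two strategies:

- *closed* consists of the switches of all builders of the stack and a private resource of cost $21\eta$, so it costs between $21\eta$ and $36\eta$;
- *open* consists of her own switch, whose linear latency makes her pay $20\eta$ alone and $40\eta$ together with the leader.

Best responses in a stack obey the following rules.

- **(R0)** The relay chooses *open* if and only if the leader is not on her switch.
- **(R1)** If the relay is closed, every builder chooses *out*.
- **(R2)** If the relay is open, a builder of type $k$ chooses *in* whenever the resulting congestion $x$ of the main resource is at most $d-t_k$.
- **(R3)** A builder of type $k$ chooses *in* only if $x<d-t_k+1$.

Rules (R0) and (R1) are immediate from the costs above. For (R2), *in* costs at most $3\eta_k$. For (R3), the main resource must cost her less than $2\eta_k$, so $(x/(d-t_k))^d<2\le(1+1/d)^d$.

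**An undisturbed stack.** Call a stack *idle* if its relay is closed and all its builders are out. Call it *ready* if exactly one builder of each type is in. The builders of a ready stack put congestion $d-s$ on the main resource.

Consider a stack that is idle at time $0$, and whose resources the leader does not use. We establish two facts.

*Whenever the stack is not ready, its main resource has congestion at most $d-2s$.* Let $k$ be the largest type for which the number of builders that are in differs from one.

Suppose this number is at least two. Take two such builders, together with the builders of larger type that are in. The last of them to enter has some type $j\ge k$, and she produced congestion at least $d-t_k+s_k>d-t_j+1$. This contradicts (R3).

So the number is zero. By (7), the congestion is at most
$$d-t_{k+1}+\sum_{j<k}K^js_j\le d-t_{k+1}+K^{k-1}t_k\le d-t_k-s_k/2\le d-2s.$$

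*The probability $q(t)$ that the stack is ready at time $t$ is at least $1/(200\lambda)$ for $t\in[1,2]$.* With probability at least $\delta e^{-2}$, the relay first ticks in $[t-2\delta,t-\delta]$. She then opens and stays open.

Let $Y_k$ be the time from this tick to the next tick of a builder of type $k$. These are independent exponential variables with rates $K^k$, so
$$\Pr[Y_m<\dots<Y_1\le\delta]\ge1-m/K-e^{-K\delta}>1/3.$$
With conditional probability at least $e^{-2\delta m}\ge e^{-2}$, none of the $m$ builders responsible for these ticks ticks again by time $t$. On these events they enter in the order $m,\dots,1$ by (R2), and all other builders stay out by (R3). Hence $q(t)\ge\delta e^{-4}/3\ge1/(200\lambda)$.

By the pigeonhole principle, there is a power of two $G\le200\lambda$ such that
$$I=\Big\{t\in[1,2]:\ \tfrac1{2G}<q(t)\le\tfrac1G\Big\}$$
has measure $|I|=\Omega(1/\ln\lambda)$. For $t\in I$, exactly one of $G$ independent undisturbed stacks is ready at time $t$ with probability
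$$G\,q(t)\,(1-q(t))^{G-1}\ge\frac1{2e}.\tag{8}$$

**The engine.** Put $S=\lambda^2$ and $H=4S+2$. Take $H$ *groups* of $G$ stacks each, indexed by $\mathbb Z_H$. There are $HG\le\lambda^4$ main resources.

Add a rotor with $H$ positions, leader weight $s$ and $\Delta=4s$. In position $h$, the leader additionally uses the switches of all relays outside group $h+1$. She also uses one of the following:

- all main resources of group $h$, in which case we say that she *enters* the group;
- a private resource of cost $\theta_0\in(2s,3s)$.

We choose $\theta_0$ different from every possible cost of entering. The switches cost her at most $40\eta HG\le1$ in total. So every position has an extension of additional cost less than $\Delta$, and (E1) holds.

For (E2), give budget $60s$ to the leader, $56s$ to the follower, $36\eta$ to each relay and $4\eta_k$ to each builder of type $k$. The required strategies are, respectively, a position without entering, any position, *closed* and *out*. The budgets sum to at most $116s+40\eta HG\le117s$.

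**Proof of (E3).** Put $\tau=2S+4$. Consider two independent events concerning the clocks of the rotor.

- **(A)** The leader ticks in $[0,1]$, and she ticks at most $4S$ times in $(1,2S+1]$.
- **(B)** In $(2S+1,\tau]$ the two clocks tick exactly four times, in the order follower, leader, follower, leader. The times $x_1<x_2<x_3<x_4$ of these ticks satisfy $x_4\ge\tau-\delta$ and $x_4-x_2\in I$.

By Markov's inequality, (A) has probability at least $(1-1/e)/2$. The probability of (B) is $e^{-6}$ times the volume of the admissible tuples. Given admissible $x_2$ and $x_4$, the ranges of $x_1$ and $x_3$ have lengths at least $1/2$ and $1$. So (B) has probability at least $e^{-6}\delta|I|/2$.

Condition on the rotor's clocks and assume (A) and (B). The leader moves to some position $h$ at time $x_2$, and to $h+1$ at time $x_4$. During $[1,x_2)$ her position lies in $\{h-1-4S,\dots,h-1\}$, so it differs from $h$ modulo $H$. Throughout this period she is therefore on the switches of all relays of group $h+1$.

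A group has at most $G(2K^\lambda+1)\le e^S/2$ players. So, with probability at least $1/2$, every relay of group $h+1$ ticks in $(1,S+1]$ and every builder of that group ticks in $(S+1,2S+1]$. By (R0) and (R1), all its stacks are then idle at time $x_2$.

During $[x_2,x_4)$ these stacks are undisturbed and evolve independently. By (8), exactly one is ready at time $x_4$ with probability at least $1/(2e)$. In that case entering costs the leader at most
$$s+Gs(1-s/d)^d\le s(1+Ge^{-s})\le2s<\theta_0.$$
So she enters, and the main resource of the ready stack reaches congestion $d$.

Finally, with probability at least $e^{-m\delta}\ge1/e$, none of the $m$ builders on that resource ticks in $(x_4,\tau]$. By (B), neither does the leader. Multiplying the probabilities gives $p=\Omega(\delta|I|)$. ∎

### Step 5) A game in which every sink is expensive

We give each player of an engine a very cheap new strategy, and use further engines to keep her away from it. Put
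$$u=\ln\lambda+3\ln\ln\lambda,\qquad\zeta=(u/d)^d.$$
Since $(1+u/d)^d=(1-o(1))e^u$, we have $pu(1+u/d)^d=\Omega(\ln^3\lambda)$. Hence
$$p\,u\,(1+u/d)^d>4\Pi.\tag{9}$$
Choose an integer $D\geq1$ with $2\Pi\,2^{-D}\le\zeta$. Let $N$ be a large integer, to be fixed last.

**Trees.** A *tree* has the engine $\Gamma$ as its root, at depth $0$. Budgets in copies of $\Gamma$ are scaled like costs.

Consider a player $i$ in an engine of depth less than $D$, with weight $w_i$ and budget $\pi_i$. She receives $N$ *children*, which are disjoint $(w_i/u,\kappa_i)$-copies of $\Gamma$ at the next depth, where
$$\kappa_i=\frac{\pi_i}{2N\Pi}.$$
She also receives one new strategy $o_i$. It consists of all main resources of her children and a new resource, her *gate*.

A player $i$ at depth $D$ receives instead a new strategy $o_i$ consisting of a private resource of cost $2\pi_i$.

The budgets at depth $j$ sum to $\Pi2^{-j}$, so all budgets in a tree sum to less than $2\Pi$. The weights in a tree lie in an interval $[w_{\min},w_{\max}]$ that does not depend on $N$. The number $n_0$ of players in a tree is a polynomial in $N$.

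Put $W=4\Pi w_{\max}/\zeta$, so that $W\ge w_{\max}$. The gate of $i$ has latency $2\pi_ix/(w_iW)$.

**The game.** Take $R$ disjoint trees and one more rotor, with positions $0,1,\dots,R$. Its leader, the *keeper*, has weight $W$, and its margin is $\Delta'=8\Pi W/w_{\min}$. In position $r\ge1$, the keeper additionally uses all gates of tree $r$.

The gate of $i$ costs the keeper at most $4\pi_iW/w_i$, so her additional cost is less than $\Delta'$. Choose $R$ so large that
$$28\,\Delta'\max\{1,\sqrt{R+1}/d\}\le R\zeta.$$
Neither $\Delta'$ nor $R$ depends on $N$.

**The optimum.** Let every tree player use $o_i$, and place the keeper at position $0$. Every used resource of a tree then has a single user. In each tree:

- a player $i$ of depth less than $D$ pays at most $N\lambda^4\kappa_iu\zeta$ on main resources, and these amounts sum to at most $\lambda^4u\zeta$;
- the gates cost $\sum_i2\pi_iw_i/W\le\zeta$;
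- the players at depth $D$ pay $2\Pi2^{-D}\le\zeta$.

By Lemma 3, the keeper's rotor costs at most $R\zeta$. Hence
$${\sf OPT}\le R\,\zeta\,(\lambda^4u+3).\tag{10}$$

Call an engine *full* if its own players put congestion at least $d$, in the engine's scale, on one of its main resources.

**Lemma 5.** *If $N$ is large enough, there is a time $T$ with the following property. For every initial profile, tie-breaking rule and $r\in\{1,\dots,R\}$, the root of tree $r$ is full at time $T$ with probability at least $p/2$.*

**Proof.** The strategy provided by (E2) costs player $i$ at most $\pi_i$ in every profile of the whole game. Indeed, only players of her own engine can use its resources, and their absence can only lower her cost. Therefore $o_i$ is not a best response of a player $i$ of tree $r$ in any of these cases:

1. She is at depth $D$.
2. She is at depth less than $D$ and the keeper is at position $r$. Her gate then costs more than $2\pi_i$.
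3. At least $pN/2$ of her children are full. By (9), $o_i$ then costs at least $(pN/2)\,\kappa_i\,u\,(1+u/d)^d>\pi_i$.

Call the tree *clean* if none of its players $i$ uses $o_i$. Suppose the tree is clean and $o_i$ is not a best response. By (E1), player $i$ then makes exactly the move she would make in her engine in isolation.

We show that the keeper cleans the tree within time polynomial in $N$, and that the tree is then unlikely to stop being clean within such a time.

*Cleaning.* Put $\Lambda=1+\ln(2n_0)+\tau$ and $T=Nn_0\Lambda$. Divide $[0,T]$ into $Nn_0$ windows of length $\Lambda$. A window $[a,a+\Lambda]$ is *successful* if:

- the keeper is at position $r$ at time $a+1$;
- she does not tick in $(a+1,a+\Lambda]$;
- every player of tree $r$ ticks in $(a+1,a+1+\ln(2n_0)]$.

From any state, a suitable alternating sequence of at most $2R+1$ ticks brings the keeper to $r$. So, whatever the past, the first condition holds with probability at least $e^{-2}/(2R+1)!$. The other two hold independently, with probabilities $e^{-\tau}/(2n_0)$ and at least $1/2$.

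Each window is thus successful with conditional probability at least $c/n_0$, where $c>0$ does not depend on $N$. Some window is successful with probability at least $1-e^{-cN}$.

*Staying clean.* Condition on the first successful window being $[a,a+\Lambda]$, and on the history up to $t_0=a+1+\ln(2n_0)$. By cases 1 and 2, the tree is clean at time $t_0$. After $t_0$, the conditioning concerns only the keeper's clock. So the clocks of the tree's players are still independent Poisson processes.

Define the *ideal process* by running each engine of the tree in isolation from time $t_0$, with these same clocks. By cases 1 and 2, the real and ideal processes agree up to time $t_0+\tau$. By cases 1 and 3, they continue to agree until the first *bad tick*. This is a tick after $t_0+\tau$ of a player of depth less than $D$ who, in the ideal process, has fewer than $pN/2$ full children.

Fix $t\ge t_0+\tau$. In the ideal process the engines are independent. Each is full at time $t$ with probability at least $p$, by (E3) applied from time $t-\tau$. By the Chernoff bound, a given player has fewer than $pN/2$ full children at time $t$ with probability at most $e^{-pN/8}$.

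The ideal evolution of her children is independent of her own clock. Hence the expected number of bad ticks up to time $T$ is at most $n_0Te^{-pN/8}$.

Since $T\ge t_0+\tau$, the root is full at time $T$ in the ideal process with probability at least $p$. In the real process this probability is therefore at least
$$\big(1-e^{-cN}\big)\big(p-n_0Te^{-pN/8}\big).$$
Both $n_0$ and $T$ are bounded by polynomials in $N$, so this expression tends to $p$ as $N\to\infty$. ∎

Fix $N$ as in Lemma 5, and start the process in the stationary distribution of any sink equilibrium. A full root contributes at least $d$ to ${\sf SUM}$, so the value of the sink is at least $Rdp/2$. By (10), its ratio to ${\sf OPT}$ is at least
$$\frac{d\,p}{2(\lambda^4u+3)}\left(\frac du\right)^{d}=\lambda^{-O(1)}\left(\frac du\right)^{d+1}=\left((1-o(1))\,\frac{d}{\ln\log^*d}\right)^{d+1}.$$
This proves (b) and completes the proof of Theorem 1. ∎

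## 4 Conclusions and Open Problems

The extension theorems of [3, 5, 14] compare each player's current cost with the cost of a deviation. In a sink, that comparison is valid only at the moment when she moves. Lemma 2 bounds how far the average cost can exceed what the players accept at those moments: by a factor $O(d/\log^*d)$. The engine attains this factor up to a power of $\ln\log^*d$. As a result, the base of the exponential rises from $d/\ln d$ to $d/\ln\log^*d$.

Several questions remain open.

- **Small degrees.** The prices of sinking and anarchy agree for $d=1$ and differ for all sufficiently large $d$. Our threshold is enormous. What is the least degree at which they differ?
- **Networks.** The upper bound covers routing games, but our lower bound uses unrestricted strategy sets. Can it be realized with paths in a network?
- **Exact values.** The primal-dual method gives the exact worst-case price of anarchy for each weight vector [5]. Is there a comparable characterization of the price of sinking, in weighted games or in the generalized games of [5]?

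## References

[1] S. Aland, D. Dumrauf, M. Gairing, B. Monien, F. Schoppmann. Exact price of anarchy for polynomial congestion games. *SIAM Journal on Computing*, 2011.

[2] B. Awerbuch, Y. Azar, A. Epstein. The price of routing unsplittable flow. *STOC*, 2005.

[3] K. Bhawalkar, M. Gairing, T. Roughgarden. Weighted congestion games: price of anarchy, universal worst-case examples, and tightness. *ESA*, 2010.

[4] V. Bilò. A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. *WAOA*, 2012. arXiv:1110.5439.

[5] V. Bilò. On the robustness of the approximate price of anarchy in generalized congestion games. arXiv:1412.0845, 2014.

[6] G. Christodoulou, M. Gairing, Y. Giannakopoulos, D. Poças, C. Waldmann. Existence and complexity of approximate equilibria in weighted congestion games. *ICALP*, 2020. arXiv:2002.07466.

[7] G. Christodoulou, M. Gairing, Y. Giannakopoulos, P. G. Spirakis. The price of stability of weighted congestion games. *SIAM Journal on Computing*, 48(5), 2019.

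[8] A. Fanelli, L. Moscardelli. On best response dynamics in weighted congestion games with polynomial delays. *Distributed Computing*, 2011.

[9] D. Fotakis, S. Kontogiannis, P. Spirakis. Selfish unsplittable flows. *Theoretical Computer Science*, 2005.

[10] Y. Giannakopoulos, G. Noarov, A. S. Schulz. Computing approximate equilibria in weighted congestion games via best-responses. arXiv:1810.12806.

[11] M. Goemans, V. Mirrokni, A. Vetta. Sink equilibria and convergence. *FOCS*, 2005.

[12] C. Hansknecht, M. Klimm, A. Skopalik. Approximate pure Nash equilibria in weighted congestion games. *APPROX*, 2014.

[13] R. Konda, R. Chandan, J. R. Marden. Quality of non-convergent best response processes in multi-agent systems through sink equilibrium. arXiv:2405.20426.

[14] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.

[15] A. Skopalik, B. Vöcking. Inapproximability of pure Nash equilibria. *STOC*, 2008.
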